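# On cutting a few terminals from a graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige, Krauthgamer and Nissim use random contraction to approximate the cheapest cut that removes a prescribed number, or a prescribed total weight, of vertices. About $(1+2/\epsilon)^{k-1}$ runs give ratio $1+\epsilon$, where $k$ is the number of vertices removed. We obtain the same bound when $k$ counts only *terminals* (vertices of positive weight), and prove that in this form its exponent is tight in two senses.

First, for fixed $k\ge4$, running time $O(n^a\epsilon^{-b})$ requires $a+b\ge k-1$, unless satisfiability of general Boolean formulas can be decided exponentially faster than by exhaustive search. Second, with no complexity assumption, consider estimating the cuts of $k$ out of $\tau$ terminals from a summary of the graph. For fixed $k\ge2$, small $\epsilon\ge k/\tau$ and polynomially bounded cut values, the optimal summary has $\tau/\epsilon^{k-1}$ bits, up to a logarithmic factor.

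Both lower bounds use vertices of weight zero. For unit vertex weights, we give an example on which the ratio $O(k/\log n)$ of the original algorithm is tight.

## 1 Introduction

Let $G(V,E)$ be an undirected $n$-vertex graph with nonnegative edge costs and polynomially bounded nonnegative integer vertex weights. The *cost* of a set $S\subseteq V$ is the total cost of the edges leaving it, and $S$ is a *$w$-cut* if its weight is exactly $w$. With unit weights and $w=k$, finding a cheapest $w$-cut is the *minimum $(k,n-k)$ cut problem*.

Feige, Krauthgamer and Nissim [FKN03] gave a polynomial time algorithm, called CONTRACT, for these problems. Their proof shows that if an optimal set has $k$ vertices, then one run achieves ratio $1+\epsilon$ with probability at least

$$(1+2/\epsilon)^{-(k-1)}. \tag{1}$$

Repetition then yields a PTAS (polynomial time approximation scheme) for $k=O(\log n)$, and ratio $O(k/\log n)$ for larger $k$. We ask how far (1) can be improved.

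In the weighted version [FKN03, Section 3], the number $k$ includes vertices of weight zero, so it can be close to $n$ even when $w=2$. Call the vertices of positive weight *terminals*, denote their set by $T$, and let $\tau=|T|$. For $A\subseteq T$, let $f(A)$ be the minimum cost of a set $S$ with $S\cap T=A$. One maximum flow computation gives $f(A)$. In the *$k$-terminal cut problem* we minimize $f(A)$ subject to $|A|=k$. This is the $w$-cut problem with weights in $\{0,1\}$ and $w=k$.

**Related work.** Räcke [Räc08] obtains ratio $O(\log n)$ for cuts of prescribed size, and Englert et al. [EGK+14] obtain $O(\log\tau)$ when only terminals are counted. Downey et al. [DEF+03] prove that the exact $(k,n-k)$ cut problem is W[1]-hard. Hardness derived from $k$-cliques does not account for an exponent close to $k$, since matrix multiplication finds cliques with an exponent smaller by a constant factor [NP85].

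Representing $f$ exactly by another graph can require $2^{\Omega(\tau)}$ vertices [KR13]. For ratio $1+\epsilon$, Chen and Tan [CT24] prove a bound of $\tau^{\tilde\Omega(1/\epsilon)}$ when the representation must be a contraction of $G$ that preserves all terminal cuts. Our bound concerns arbitrary representations and only sets of size $k$. Closest to it is the work of Andoni et al. [ACK+16]. They show that when all vertices are terminals, $\tilde\Theta(n/\epsilon)$ bits are necessary and sufficient to estimate any one cut with constant probability.

**Our results.** We first remove the vertices of weight zero from (1).

**Theorem 1** *There is a polynomial time randomized algorithm with the following property. For every $\epsilon>0$ and every $w$-cut $S$ containing $k\ge1$ terminals, it outputs a $w$-cut of at most $1+\epsilon$ times the cost of $S$ with probability at least $(1+2/\epsilon)^{-(k-1)}$.*

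**Corollary 1** *For $w=O(\log n)$, the minimum $w$-cut problem has a randomized PTAS, even if weights may be zero.*

Our main results show that the exponent in Theorem 1 is the right one. The *formula hypothesis* states that for no $\delta>0$ can a randomized algorithm decide satisfiability of Boolean formulas with $N$ variables and size $m$ in time $2^{(1-\delta)N}m^{O(1)}$. Assumptions of this type appear in [AHVW16]. It follows from the corresponding hypothesis for CNF formulas of unbounded width [CDL+16]. The recent refutations of the Exponential Time Hypothesis concern bounded width and leave that hypothesis open (see [MIT26, Section 1.2]).

**Theorem 2** *Assume the formula hypothesis. Fix $k\ge4$ and $a,b\ge0$ with $a+b<k-1$. Then no randomized algorithm, given a graph and $\epsilon$, approximates the $k$-terminal cut problem within $1+\epsilon$ in time $O(n^a\epsilon^{-b})$. This holds for polynomially bounded integer costs.*

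Under the hypothesis, therefore, the time $(1+2/\epsilon)^{k-1}n^{O(1)}$ cannot be replaced by $g(k)\epsilon^{-0.99k}n^{O(1)}$ for any function $g$. The same reduction gives a threshold for growing $k$.

**Corollary 2** *Assume that for some $C,\delta>0$, satisfiability of formulas with $N$ variables and size $N^C$ cannot be decided in randomized time $O(2^{\delta N})$. Then for every sufficiently large constant $C'$, ratio $1+(\log n)^{-C'}$ for the $k$-terminal cut problem is achievable in randomized polynomial time for $k=O(\log n/\log\log n)$. It is not achievable throughout any range $k\le k(n)$ with $k(n)=\omega(\log n/\log\log n)$.*

The next bound is unconditional. Our contractions, like those of [FKN03], do not use the values of the positive weights. Their record is thus a summary of the graph, from which $w$-cuts can be estimated once the weights are revealed. The weights can single out any $k$-set $A$: give its members weight $1$, give the other terminals weight $k+1$, and take $w=k$.

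Formally, fix $T$ and call a graph *normalized* if $1\le f(A)\le\tau^3$ for all nonempty proper $A\subset T$. This restriction only keeps cut values short. A *$(k,\epsilon)$-summary* of $\ell$ bits consists of an encoder and a decoder, with shared randomness and unlimited time. The encoder maps each normalized graph to $\ell$ bits. Given these bits and any one $k$-set $A\subseteq T$, the decoder must output a number in $[f(A),(1+\epsilon)f(A)]$ with probability at least $2/3$.

**Theorem 3** *Let $k\ge2$, $0<\epsilon\le1$ and $\tau\ge k/\epsilon$.*

*(a) There is a $(k,\epsilon)$-summary of $O(\tau(1+6/\epsilon)^{k-1}\log\tau)$ bits.*

*(b) For every integer $1\le d\le k-1$, the number of bits in any $(k,\epsilon)$-summary is at least*

$$\frac{\tau}{25k2^k}\left\lfloor\frac{d}{5\epsilon k^{3/2}}\right\rfloor^{k-d}.$$

Taking $d=1$ determines the exponent exactly.

**Corollary 3** *For fixed $k\ge2$, sufficiently small $\epsilon$ and $\tau\ge k/\epsilon$, the smallest $(k,\epsilon)$-summary has between $\Omega(\tau/\epsilon^{k-1})$ and $O(\tau\log\tau/\epsilon^{k-1})$ bits.*

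Taking $d=\lfloor k/2\rfloor$ shows that $\tau2^{\Omega(k)}$ bits are needed already when $\epsilon\sqrt k$ is a small constant.

Theorems 2 and 3 use vertices of weight zero and small $\epsilon$. They give no lower bound for unit weights, or for constant $\epsilon$ and growing $k$. For unit weights and large ratios we prove a bound on CONTRACT itself.

**Theorem 4** *There is a constant $c>0$ such that for all $k\ge2$, $n\ge20k$ and $0<\beta\le k$, some $n$-vertex graph has a $(k,n-k)$ cut of cost $\beta$, while a run of* CONTRACT *finds one of cost at most $k/8$ with probability at most $4e^{-c\beta}$.*

For fixed $a$, take $\beta=((a+1)/c)\ln n$. Then for every $k$ between $\beta$ and $n/20$, the best of $n^a$ runs has ratio $\Omega(k/\log n)$ with high probability.

**Techniques.** The algorithm contracts pairs of terminals according to a maximum multiflow, which it recomputes after every contraction. Nägele and Zenklusen [NZ20] previously combined random contraction with the closely related splitting-off operation, for cuts with congruence constraints. See also [CT23, Section 4].

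Theorem 2 splits the variables into blocks, as in [PW10], and evaluates the formula on vertices of weight zero. Simulating gates with geometrically decreasing capacities goes back to [GSS82].

Theorem 3 rests on a graph in which an arbitrary family of terminal sets is made slightly cheaper than the others. The graph has a vertex for every subfamily, in the spirit of the cut profiles of [HKNR98]. Its costs come from an identity resembling Russo's formula [Rus81], which lets us evaluate all the relevant cuts at once.

## 2 The algorithm

We maintain a partition of $T$ into *clusters*. The theorem of Lovász [Lov76] and Cherkassky [Che77], in its fractional form, says the following. In an undirected graph with capacities and at least two distinguished vertices, there is a feasible flow on paths between distinct distinguished vertices, such that the total flow ending at each of them equals the minimum cut separating it from all the others.

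Apply this to $G$ with each cluster merged into one vertex, using costs as capacities. Let $h_{PQ}$ be the flow between clusters $P$ and $Q$. Then for every cluster $P$ and every union of clusters $A$,

$$\sum_{Q\ne P}h_{PQ}=f(P),\qquad \sum_{P\subseteq A,\ Q\not\subseteq A}h_{PQ}\le f(A). \tag{2}$$

The inequality holds because the flow is feasible. Every maximum multiflow satisfies (2), so $h$ can be found by linear programming.

In a *combining stage* we use knapsack dynamic programming, as in [FKN03], to select clusters of total weight $w$ with minimum $\sum f(P)$, if such clusters exist. We then compute a minimum cut separating their union from the other terminals. Its cost is at most $\sum f(P)$, since the cost of a union of vertex sets is at most the sum of their costs.

> **Algorithm MERGE.**
>
> 1. Make each terminal a cluster, and perform a combining stage.
> 2. While some cluster has $f(P)>0$:
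>    - 2.1. compute $h$, and merge a pair $\{P,Q\}$ chosen with probability proportional to $h_{PQ}$;
>    - 2.2. perform a combining stage.
> 3. Return the cheapest cut found.

Figure 1: Contraction guided by a multiflow

There are fewer than $\tau$ merges, so the running time is polynomial. Say that a partition *serves* $A$ if $A$ is a union of its clusters and $\sum_{P\subseteq A}f(P)\le(1+\epsilon)f(A)$.

**Lemma 4** *For every $k$-set $A\subseteq T$, some partition of the run serves $A$ with probability at least $(1+2/\epsilon)^{-(k-1)}$.*

**Proof:** Let $p=\epsilon/(\epsilon+2)$. We claim that from any partition in which $A$ is a union of $j$ clusters, the probability is at least $p^{j-1}$. We use induction on the total number of clusters.

There is nothing to prove if the present partition serves $A$. This includes the case $j=1$ and the case in which the algorithm stops.

Otherwise, let $I$, $O$ and $Y$ be the sums of $h_{PQ}$ over the pairs with two, one and no clusters inside $A$, respectively. By (2), we have $2I+O>(1+\epsilon)f(A)$ and $O\le f(A)$. Hence $2I>\epsilon O$, that is, $I>p(I+O)$. By induction, the probability is at least

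$$\frac{Ip^{j-2}+Yp^{j-1}}{I+O+Y}\ge p^{j-1}.\qquad\square$$

Theorem 1 follows by taking $A=S\cap T$. Corollary 1 follows by repetition, since $k\le w$.

## 3 The time bound

**Lemma 5** *Let $k\ge3$, let $\varphi$ be a formula of size $m$ in $N$ variables, and put $r=k-1$ and $q=2^{\lceil N/r\rceil}$. In time $q^2(km)^{O(1)}$ one can construct a graph with integer costs and an integer $K$, such that the minimum $k$-terminal cut costs $K$ if $\varphi$ is satisfiable and $K+1$ otherwise. The number of vertices, the costs and $K$ are at most $q(km)^{O(1)}$.*

**Proof:** By Spira's theorem [Spi71], we can convert $\varphi$ in polynomial time to an equivalent formula of depth $O(\log m)$, with binary AND and OR gates and literals at the leaves. For a node $x$ at distance $i$ from the root, put $c_x=5^{i+1}$. Then $Z=\sum_xc_x=m^{O(1)}$.

Add dummy variables and divide the variables into $r$ blocks of size $\log_2q$. For block $i$, create a set $U_i$ of $q$ terminals, one for each assignment to the block. Let $U=\bigcup_iU_i$. A *transversal* is a set with one member from each $U_i$, and it specifies an assignment to $\varphi$. Add a terminal $s$ and a nonterminal $t$.

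*The formula edges.* Each node $x$ is represented by two nonterminals $x^0$ and $x^1$.

- Let $x$ be a leaf whose variable is in block $i$. For $\alpha\in\{0,1\}$, join $x^\alpha$ by an edge of cost $c_x$ to each of the $q/2$ terminals of $U_i$ that give $x$ the value $\alpha$. Also join it to $s$ at cost $(q/2-1)c_x$.
- Let $x$ be a gate with children $y,z$. For each $(\alpha,\gamma,o)\in\{0,1\}^2\times\{s,t\}$, create a nonterminal and join it to $y^\alpha$, $z^\gamma$ and $o$ by edges of cost $c_x$. For an AND gate, $x^1$ is the vertex $(1,1,t)$ and $x^0$ is $(0,0,s)$. For an OR gate, $x^1$ is $(1,1,s)$ and $x^0$ is $(0,0,t)$.

We call the edges created with a vertex its *inputs*. Finally, for the root $x$, join $x^1$ to $s$ at cost $1$.

For $B\subseteq U$, let $\psi(B)$ be the minimum cost of the formula edges leaving $S$, over all $S$ with $S\cap U=B$, $s\in S$ and $t\notin S$.

Consider a minimizer and a vertex created for a node $x$. The costs of its inputs are multiples of $c_x$, and their sum is an odd multiple. Thus one side of the cut holds a majority of its inputs, by a margin of at least $c_x$. The other edges at the vertex cost at most $4c_x/5$ in total. The vertex therefore lies on the majority side, since otherwise moving it would reduce the cost.

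If $B$ is a transversal, induction from the leaves now shows that $x^\alpha\in S$ exactly when $x$ has value $\alpha$. Each of the two vertices of a leaf $x$ pays $(q/2-1)c_x$ on its inputs, whichever side it is on. The eight vertices of a gate $x$ see all eight placements of three inputs, so together they pay $6c_x$. Hence, for a number $K_0$ that is easy to compute,

$$\psi(B)=\begin{cases}K_0&\text{if the transversal }B\text{ satisfies }\varphi,\\ K_0+1&\text{if it does not.}\end{cases}$$

The formula edges cost at most $13qZ$ in total, and at most $Z$ at each terminal of $U$. In particular, $|\psi(B)-\psi(B')|\le2rZ$ for any two $r$-sets $B,B'\subseteq U$.

*Forcing a transversal.* Let $\Lambda=2rZ$ and $R=\Lambda r^2q+13qZ+1$. We add three kinds of edges.

- Join every two terminals in different sets $U_i$ at cost $\Lambda$.
- Join every terminal of $U$ to $t$ at cost $R$.
- Create $k+1$ extra terminals, and join each to $t$ at cost $kR$.

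Let $S$ contain exactly $k$ terminals. It misses some extra terminal, so it costs at least $kR$ if it contains $t$ or any extra terminal. It also costs at least $kR$ if it avoids $t$ and contains $k$ terminals of $U$.

In the remaining case $t\notin S$ and $S\cap T=\{s\}\cup B$ for an $r$-set $B\subseteq U$. Let $\pi(B)$ be the number of pairs in $B$ that lie in different sets $U_i$. The minimum cost for a given $B$ is

$$rR+\Lambda\bigl(r(r-1)q-2\pi(B)\bigr)+\psi(B)<kR.$$

Transversals have $\pi(B)=\binom r2$. Any other $r$-set pays at least $2\Lambda$ more in the middle term, and saves at most $\Lambda$ in the last. So the optimum is attained at a transversal, and the lemma holds with $K=rR+\Lambda r(r-1)(q-1)+K_0$. $\square$

To prove Theorem 2, add isolated nonterminals if necessary so that $n\ge m$. The costs are then polynomial in $n$. Approximation with $\epsilon=1/(2K)$ distinguishes $K$ from $K+1$. For fixed $k$, an $O(n^a\epsilon^{-b})$ algorithm would therefore decide satisfiability in time

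$$q^{\max\{2,a+b\}}m^{O(1)}=2^{N\max\{2,a+b\}/(k-1)}m^{O(1)}.$$

Since $\max\{2,a+b\}<k-1$, this contradicts the formula hypothesis.

## 4 The space bound

Part (a) of Theorem 3 follows from Lemma 4. Run the merging process $\lceil2(1+6/\epsilon)^{k-1}\rceil$ times. For each run, store the merges and the values $f(P)$ of its fewer than $2\tau$ clusters, rounding nonzero values up to powers of $1+\epsilon/3$. This takes $O(\tau\log\tau)$ bits per run.

Given $A$, consider the stored partitions in which $A$ is a union of clusters, and return the smallest sum of the stored values of those clusters. The answer is always at least $f(A)$. With probability at least $1-e^{-2}$, it is at most $(1+\epsilon/3)^2f(A)\le(1+\epsilon)f(A)$.

For part (b) we construct a gadget that stores an arbitrary family $\mathcal F$ of $r$-subsets of a set $U$. Let $(v_j)_{j\in U}$ be independent exponential variables of mean $1$. Write $v(A)=\sum_{j\in A}v_j$, and define the subfamily

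$$X(v)=\{A\in\mathcal F: v(A)\le r\}.$$

We use three kinds of distributions on subfamilies.

- $\mu$ is the distribution of $X(v)$.
- For $j\in U$, $\mu_j$ is its distribution when $v_j$ is replaced by $0$.
- For $A\in\mathcal F$, $\nu_A$ is its distribution when $(v_j)_{j\in A}$ is replaced by an independent uniform point of the simplex $\{v_j\ge0,\ v(A)=r\}$. Under $\nu_A$, the subfamily always contains $A$.

For a real function $F$ on subfamilies, put $\partial_AF(X)=F(X)-F(X\setminus\{A\})$. Let $g=e^{-r}r^r/r!$. Stirling's bound gives $g\ge1/(e\sqrt r)$.

**Lemma 6** *For every $F$ and every $j\in U$,*

$$\mathbf E_{\mu_j}F-\mathbf E_\mu F=g\sum_{A\in\mathcal F:\ j\in A}\mathbf E_{\nu_A}\partial_AF.$$

**Proof:** Fix all coordinates other than $v_j$, and let $X_y$ be the subfamily obtained when $v_j=y$. A member $A$ containing $j$ belongs to $X_y$ exactly when $y\le\theta_A$, where $\theta_A=r-v(A\setminus\{j\})$. Members not containing $j$ are unaffected by $y$.

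Almost surely the numbers $\theta_A$ are distinct, so members leave one at a time as $y$ increases. Therefore

$$F(X_0)-F(X_{v_j})=\sum_{A\ni j}\mathbf 1[0\le\theta_A<v_j]\ \partial_AF(X_{\theta_A}).$$

Averaging over $v_j$ replaces the indicator by $\mathbf 1[\theta_A\ge0]e^{-\theta_A}$.

The coordinates in $A\setminus\{j\}$ have joint density $e^{-v(A\setminus\{j\})}$. Its product with $e^{-\theta_A}$ is the constant $e^{-r}$, and the region $\theta_A\ge0$ has volume $r^{r-1}/(r-1)!$. Completing a uniform point of this region by $v_j=\theta_A$ gives a uniform point of the simplex $v(A)=r$. The coordinates outside $A$ keep their distribution. So the term of $A$ has expectation $g\,\mathbf E_{\nu_A}\partial_AF$. $\square$

The point of Lemma 6 is that $\nu_A$ does not depend on $j$. Summing it over the members of a set $B$ therefore produces the coefficients $|A\cap B|$.

Fix $1\le d\le r$. The gadget has terminals $U\cup\{s,t\}$ and one nonterminal for each subfamily $X\subseteq\mathcal F$. Its edges are as follows.

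| Edge | Cost |
|---|---|
| $j$ to $X$, for $j\in U$ | $\mu_j(X)$ |
| $s$ to $X$ | $\sum_{j\in U}\mu_j(X)$ |
| $t$ to $X$ | $2r\,\mu(X)$ |
| $X$ to $X\setminus\{A\}$, for $A\in X$ | $2(r-d)g\,\nu_A(X)$ |

**Lemma 7** *In the gadget, every $r$-set $B\subseteq U$ satisfies the following.*

*(i) If $|A\cap B|\le r-d$ for all $A\in\mathcal F$, then $f(B\cup\{s\})=|U|+r$.*

*(ii) If $B\in\mathcal F$, then $f(B\cup\{s\})\le|U|+r-2gd$.*

*(iii) $f(B)=r$.*

**Proof:** Let $S\cap T=B\cup\{s\}$, and let $F$ be the indicator of the nonterminals in $S$. The edges at terminals contribute

$$\sum_{j\in B}\mathbf E_{\mu_j}(1-F)+\sum_{j\in U\setminus B}\mathbf E_{\mu_j}F+\sum_{j\in U}\mathbf E_{\mu_j}(1-F)+2r\,\mathbf E_\mu F,$$

which equals $|U|+r-2\sum_{j\in B}(\mathbf E_{\mu_j}F-\mathbf E_\mu F)$. Apply Lemma 6 and add the edges between nonterminals. The cost of $S$ is then exactly

$$|U|+r+2g\sum_{A\in\mathcal F}\mathbf E_{\nu_A}\Bigl[(r-d)\,|\partial_AF|-|A\cap B|\,\partial_AF\Bigr]. \tag{3}$$

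In case (i), every term of the sum is nonnegative, and all terms vanish for $F=0$.

In case (ii), take $F(X)=\mathbf 1[B\in X]$. Then $\partial_AF=0$ for $A\ne B$, and $\partial_BF=1$ on the support of $\nu_B$. So the sum in (3) equals $-d$.

For (iii), the set $S=B$ costs $r$. Conversely, the paths $j,X,s$ with $j\in B$ can simultaneously carry flow $\mu_j(X)$ each, for a total of $r$. $\square$

By (iii), a gadget contributes a known amount when its terminal $s$ is not selected. Many gadgets can therefore share the same set $U$.

**Proof of Theorem 3(b):** Put $r=k-1$ and $q=\lfloor d/(5\epsilon k^{3/2})\rfloor$. We may assume $q\ge1$. Note that $qk<k/\epsilon\le\tau$.

Let $U$ consist of $r$ groups of size $q$. Greedily choose a family $\mathcal C$ of transversals, any two of which differ in at least $d$ groups. Each choice excludes at most $2^rq^{d-1}$ transversals, so $|\mathcal C|\ge q^{k-d}/2^k$.

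A *block* consists of a copy of $U$ and $q$ further terminals, called its sources. Reserve one terminal $t$, and form $\lfloor(\tau-1)/(qk)\rfloor\ge\tau/(2qk)$ disjoint blocks from the others. For each source $s$, choose any $\mathcal F_s\subseteq\mathcal C$. Build its gadget on $s$, $t$ and the copy of $U$ in its block, with new nonterminals. Finally, join every terminal other than $t$ to $t$ by an edge of cost $1$.

These last edges give $f(A)\ge1$ for all nonempty proper $A$. The edges at terminals cost at most $5\tau^2<\tau^3$ in total. So the graph is normalized.

Consider $A=B\cup\{s\}$, where $s$ is a source and $B\in\mathcal C$ lies in its block. Gadgets share only terminals, so their contributions to $f(A)$ add up. The other $q-1$ gadgets of the block contribute $r$ each, the other blocks contribute nothing, and the unit edges contribute $k$. With $K=2qr+k$, Lemma 7 gives

$$f(A)=K\ \text{ if }B\notin\mathcal F_s,\qquad f(A)\le K-2gd\ \text{ if }B\in\mathcal F_s.$$

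Moreover,

$$\epsilon K\le3\epsilon qk\le\frac{3d}{5\sqrt k}<\frac{2d}{e\sqrt r}\le2gd.$$

Hence $(1+\epsilon)(K-2gd)<K$, and a correct estimate of $f(A)$ tells whether $B\in\mathcal F_s$.

There are $M\ge\tau|\mathcal C|/(2k)$ pairs $(s,B)$. Choose their membership bits independently and uniformly. The decoder recovers each bit with probability at least $2/3$. By Fano's inequality, the conditional entropy of each bit, given the summary and the shared randomness, is at most the binary entropy $H(1/3)<0.92$. By subadditivity of entropy, the summary has at least $0.08M\ge\tau|\mathcal C|/(25k)$ bits. $\square$

The separation above is strict, so the gadget costs can be replaced by nearby rationals. These graphs have very many nonterminals, so Theorem 3 does not by itself bound running time as a function of $n$.

## 5 An example for large ratios

Recall that CONTRACT repeatedly contracts an edge chosen with probability proportional to its cost. After each contraction it selects clusters of total size $k$ with minimum sum of degrees, and at the end it returns the cheapest cut selected.

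**Proof of Theorem 4:** Take a clique on $k$ vertices with edges of cost $1/k$. Join each clique vertex to a hub at cost $\beta/k$. The remaining $n-k-1\ge18k$ vertices are leaves, each joined to the hub at cost $1/4$. The clique is a cut of cost $\beta$. Every $k$-set containing the hub costs more than $k$.

Give each edge an independent exponential clock whose rate is its cost. Contracting edges in the order in which they ring generates the same random sequence of partitions as CONTRACT. Let $\sigma$ be the first time at which the clique edges that have rung form a component $W$ of more than $k/2$ vertices. Consider three events.

(a) *$1/4<\sigma\le8$.* The number of clique edges that ring by time $1/4$ is binomial with mean at most $k/8$, while $W$ needs at least $\lfloor k/2\rfloor\ge k/3$ of them. So $\mathbf{Pr}[\sigma\le1/4]\le e^{-\Omega(k)}$. If $\sigma>8$, then some union of components at time $8$ has size between $k/4$ and $k/2$, and none of the at least $3k^2/16$ clique edges leaving it has rung. This has probability at most $2^ke^{-3k/2}$.

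(b) *Some edge from $W$ to the hub rings by time $1/4$.* These clocks are independent of $W$, so the event fails with probability at most $e^{-\beta/8}$.

(c) *At least $k$ leaf edges have not rung by time $8$.* Their number is binomial with mean at least $18ke^{-2}>2k$, so the event fails with probability $e^{-\Omega(k)}$.

Since $\beta\le k$, all three events hold except with probability $4e^{-c\beta}$, for a suitable $c$. Assume that they hold.

Before time $\sigma$, a cluster avoiding the hub is either a leaf, of degree $1/4$, or a set of $j\le k/2$ clique vertices, of degree at least $j(k-j)/k\ge j/2$. By (a) and (c), at least $k$ leaves are available. The algorithm therefore selects $k$ leaves, at cost $k/4$.

From time $\sigma$ on, $W$ lies in the cluster of the hub, by (a) and (b). A union of clusters of total size $k$ then contains either the hub or more than $k/2$ leaves. In both cases it costs more than $k/8$. $\square$

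## 6 Extensions

**Growing $k$.** We prove Corollary 2. The positive part follows by repeating MERGE.

For the negative part, apply Lemma 5 to a formula of size $N^C$, with $k=\lceil N/\log_2N\rceil+1$. Then $q\le2N$. So the number of vertices and $2K$ are at most $N^{C_1}$, where $C_1$ depends only on $C$. Let $C'>C_1$.

Fix $\gamma>0$, and add isolated nonterminals until $n=2^{\lceil\gamma N\rceil}$. For large $N$ we have $k\le k(n)$ and $(\log n)^{-C'}\le1/(2K)$. A polynomial time algorithm would then decide satisfiability in time $2^{O(\gamma N)}$, where the constant in the exponent does not depend on $\gamma$. For small $\gamma$ this contradicts the assumption.

**Unit costs.** An edge of integer cost $c$ can be replaced by $c$ paths of length two through new nonterminals, without changing $f$. The total cost in Lemma 5 is at most $q^2(km)^{O(1)}$. Thus, under the formula hypothesis, Theorem 2 also holds for simple graphs with unit costs, provided that $2a+b<k-1$.
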